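# How Much Gain Greedy Merging of Attribute Values Can Lose in Binary Segmentation of Categorical Databases

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the heuristic that finds a value group by repeatedly merging the two groups of attribute values whose union lowers the objective function least. We ask whether its gain is within a factor of the optimum that depends only on the target domain size $k$. For $k=2$, the factor is at most 2 for every continuous, strictly convex criterion, and 2 is best possible for this class of criteria. For the gini index and $\chi^2$, the worst factor is $2^{\Theta(k)}$. For mutual information, no such factor exists once $k\ge3$: on databases with $N$ records, the ratio can be $\Omega(\log\log N/\log\log\log N)$, and it is always at most $2^{O(k)}\log^2N$. The upper bounds hold whatever the number of groups at which merging stops.

**Index Terms**—Value groups, binary segmentation, greedy merging, Ward's method, approximation ratio, decision tree.

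## 1 Introduction

Morimoto, Fukuda, and Tokuyama [10] gave geometric algorithms for splitting a categorical database so as to maximize a convex objective function. They motivated their work by noting that the conventional heuristics, including the greedy merging of values associated with C4.5 [11], come with no quality guarantee. We ask whether greedy merging does have one. The answer is not the same for the three criteria of [10].

### 1.1 Greedy Merging for Binary Segmentation

Consider a relation with $N$ records, a conditional attribute with $n$ values, and a target attribute with $k$ values, which we call *classes*. Every value and every class is assumed to occur. A *value group* is a set of conditional values, and a *grouping* is a partition of the conditional domain into value groups. The *gain* of a grouping is the value of the objective function (Section 2.1).

**Algorithm 1.1 (Greedy Merging)**

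1. Put each conditional value in its own group.
2. While there are more than $m$ groups, merge a pair for which the resulting grouping has the largest gain.

For $m=2$, this is the heuristic as described in [10, Section 2.4]. We do not treat the gain ratio used inside C4.5.

Let $G_m$ be the gain of the output, and let $\mathrm{OPT}_m$ be the largest gain of a grouping with at most $m$ groups. All our bounds hold however ties are broken.

### 1.2 Motivating Example

Table 1 counts the orders of a shop by sales channel.

**TABLE 1.** Orders by Channel

| | store | phone | web | app |
|---|---|---|---|---|
| returned | 1 | 8 | 12 | 9 |
| kept | 9 | 12 | 8 | 1 |

Under the gini index, the algorithm first merges "phone" and "web." The optimal segmentation separates exactly these two values: it puts "phone" with "store" and "web" with "app." Its gini value is 0.08, while the algorithm ends with 0.064. On a large domain the algorithm makes many such irrevocable choices, and the issue is whether their effects accumulate.

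### 1.3 Main Results

Table 2 gives our bounds on the worst ratio $\mathrm{OPT}_m/G_m$.

**TABLE 2.** Approximation Ratio of Greedy Merging

| Criterion | Classes | Upper bound, all $m\ge2$ | Lower bound, $m=2$ |
|---|---|---|---|
| continuous, strictly convex | $k=2$ | $2$ | $2-\epsilon$, for a suitable criterion |
| gini index, $\chi^2$ | $k\geq 2$ | $2^{O(k)}$ | $2^{\Omega(k)}$ |
| mutual information | $k\ge3$ | $2^{O(k)}\log^2N$ | $2^{\Omega(k)}$, and unbounded for each fixed $k$ |

The upper bounds are Theorems 3.1–3.3, and the lower bounds are Example 3.1 and Theorems 4.1 and 4.2. For each criterion of [10] and each $k$, they decide whether a guarantee independent of the database exists.

The second row also concerns Ward's clustering method [14]. For any weighted points in $\mathbb R^d$, every level of Ward's hierarchy explains at least a $2^{-O(d)}$ fraction of the variance explained by the best clustering with as many clusters.

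## 2 Merging Value Groups

### 2.1 Criteria and Gain

The *stamp point* of a group $A$ is its vector of class counts. Its *weight* $w_A$ is the sum of these counts, and its *class distribution* $p_A$ is the stamp point divided by $w_A$. Let $c$ be the class distribution of the whole relation.

A *criterion* is a continuous convex function $\varphi$ of a distribution. The gain of a grouping is
$$\sum_A w_A\varphi(p_A)-N\varphi(c).$$
The gini index, $\chi^2$, and mutual information correspond to
$$\varphi(p)=\sum_i p_i^2,\qquad \varphi(p)=\sum_i p_i^2/c_i,\qquad \varphi(p)=\sum_i p_i\ln p_i .$$
For two groups, these gains are the objective functions of [10], up to a factor $N$.

### 2.2 Cost of a Merge

Merging $A$ and $B$ lowers the gain by the *cost*
$$\delta(A,B)=w_A\varphi(p_A)+w_B\varphi(p_B)-w_{A\cup B}\,\varphi(p_{A\cup B})\ge0 .$$
The algorithm always performs a cheapest merge. If we continue until one group remains, $G_m$ is the sum of the last $m-1$ costs.

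For the gini index and $\chi^2$, an affine change of coordinates places the distributions in $\mathbb R^{k-1}$, with $c=0$, so that the gain is $\sum_Aw_A|p_A|^2$. We call this the *Euclidean case*. Here
$$\delta(A,B)=\frac{w_Aw_B}{w_A+w_B}\,|p_A-p_B|^2 .$$
The following fact is classical.

**Lemma 2.1.** *In the Euclidean case, if $(A,B)$ is a cheapest pair, then $\delta(A\cup B,E)\ge\min\{\delta(A,E),\delta(B,E)\}$ for every other group $E$. Hence the costs paid by the algorithm never decrease.*

**Proof.** This follows from the Lance–Williams identity
$$\delta(A\cup B,E)=\frac{(w_A+w_E)\delta(A,E)+(w_B+w_E)\delta(B,E)-w_E\,\delta(A,B)}{w_A+w_B+w_E}.\qquad\square$$

### 2.3 Related Work

For mutual information, Algorithm 1.1 is known as the agglomerative information bottleneck [12] and as greedy-merge channel degrading [13]. Kartowsky and Tal [8] used sphere packing to prove the additive bound $G_n-G_m=O_k(Nm^{-2/(k-1)})$ for $m\ge2k$. This gives no ratio when the gain is small or when $m=2$. Bhatt et al. [3] studied multiplicative losses in the regime of small gain, but for the optimal grouping, comparing $\mathrm{OPT}_m$ with $G_n$.

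Großwendt, Röglin, and Schmidt [7] analyzed Ward's method with respect to the *residual* $G_n-G_m$. They proved a constant ratio on the line and on well-separated data. They also proved a lower bound $\Omega((3/2)^d)$ in $\mathbb R^d$, using many clusters. Laber, Molinaro, and Mello Pereira [9] gave other algorithms with guarantees on the impurity remaining after a binary split. A constant-factor guarantee on what remains does not bound the gain, which may be a tiny part of the total. The $\chi^2$ version of the algorithm appears in [6].

We know of no earlier multiplicative guarantee for the gain of greedy merging. Our use of packing follows [1], [8]. The representation in Section 3.1 refines the observation of Bateni et al. [2] that, for two classes, mutual information is submodular in the set of cuts. They use it to add cuts greedily, whereas merging deletes cuts.

## 3 Quality Guarantees

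### 3.1 Two Classes

For $k=2$, we identify a distribution with its first coordinate. If the values are sorted by this number, some optimal grouping into at most $m$ groups consists of intervals and keeps equal distributions together [4], [5].

**Theorem 3.1.** *If $k=2$ and $\varphi$ is continuous and strictly convex, then $\mathrm{OPT}_m\le2G_m$ for $2\le m\le n$.*

**Proof.** Values with equal distributions are merged first, at no cost. We may therefore assume $p_1<\dots<p_n$.

We first check that only adjacent groups are merged. Let
$$D(x,y)=\varphi(x)-\varphi(y)-\varphi'(y)(x-y),$$
where $\varphi'$ is the right derivative. Suppose $p_A<p_B<p_E$, and put $y=p_{A\cup E}$. If $p_B\le y$, then
$$\delta(A,B)\le w_AD(p_A,p_B)\le w_AD(p_A,y)<\delta(A,E).$$
Otherwise $\delta(B,E)<\delta(A,E)$ in the same way. Thus a state of the algorithm is a set $S\subseteq\{1,\dots,n-1\}$ of cuts, and a merge deletes one cut.

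Next we rewrite the gain $F(S)$. Let $\nu$ be the measure $\varphi''$ on $(0,1)$, and let $U_j(s)=\sum_{i>j}w_i(p_i-s)$. Writing $\varphi$ as a mixture of hinge functions gives
$$F(S)=\int\Big(\sum_Aw_A(p_A-s)_+-N(c-s)_+\Big)d\nu(s)
=\int\Big(\max_{j\in S\cup\{0,n\}}U_j(s)-\max_{j\in\{0,n\}}U_j(s)\Big)d\nu(s).$$
Since $U_j(s)$ is unimodal in $j$, each set $\{j:U_j(s)>y\}$ is an interval. Integrating over $s$ and over $y\ge\max\{U_0(s),U_n(s)\}$ assigns nonnegative masses to intervals of cuts, so that $F(S)$ is the total mass of the intervals that meet $S$.

Call an interval *private* to $a\in S$ if it meets $S$ only in $a$, and *lost* if it misses $S$. The algorithm deletes a cut of least private mass. A private interval stays private until its cut is deleted, so the costs never decrease. Let $S$ now be the final set, $u(a)$ the final private mass of $a$, and $T$ the last cost paid. Then $T\le u(a)$ for every $a\in S$.

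Fix a cut $v\notin S$, and follow the nearest surviving cut at or to the left of $v$. Let $a_0=v,a_1,\dots,a_h$ be the cuts that hold this role and are deleted, at costs $t_0,\dots,t_h$. Let $\lambda_i$ be the mass of the intervals containing $v$ that are lost with $a_i$.

Just before $a_i$ is deleted, $a_{i+1}$ has private mass at least $t_i$. None of these private intervals contains $v$, since it would then contain $a_i$. Therefore
$$t_{i+1}\ge t_i+\lambda_{i+1}.$$
As $t_0=\lambda_0$, the *left loss* $\sum_i\lambda_i$ of $v$ is at most $t_h\le T$. If $a$ is the nearest cut of $S$ to the left of $v$, the same argument gives
$$(\text{left loss of }v)+(\text{mass of the intervals private to }a\text{ that contain }v)\le u(a).\tag{1}$$
The same statements hold on the right. Every lost interval containing $v$ is counted in its left loss or its right loss.

Let $O$ be an optimal set of cuts, so $|O\setminus S|\le|S\setminus O|$. Each cut has a left side and a right side. Whenever $v\in O\setminus S$ and $a\in S\setminus O$ are consecutive in $O\cup S$, match their facing sides and apply (1). This covers all intervals that meet $O$ and are private to a cut of $S\setminus O$. Match each remaining side in $O\setminus S$ with an unused side of some $a\in S\setminus O$, and bound its loss by $T\le u(a)$.

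Adding the private intervals of $O\cap S$, we find that the lost or private intervals meeting $O$ have mass at most $2\sum_{a\in S}u(a)$. All other intervals meet $S$ at least twice, and their mass is $F(S)-\sum_a u(a)$. Hence $F(O)\le2F(S)$. □

**Example 3.1.** Use Table 1 with $\varphi(p)=(|p-0.5|-0.1)_++\epsilon p^2$. Merging the middle pair costs $0.4\epsilon$, and merging either outer pair costs $0.6\epsilon$. Consequently $G_2=3+O(\epsilon)$, whereas $\mathrm{OPT}_2\ge6$. The factor 2 cannot be improved for this class of criteria.

### 3.2 Gini Index and $\chi^2$

The total gain $G_n$ is a poor measure of progress. It may be spread over arbitrarily many distances from $c$, of which $m$ groups can exploit only a few. We use instead a potential that is sensitive to one distance $r$. Define
$$\psi(x)=\begin{cases}|x|^3/3,&|x|\le1,\\ |x|-2/3,&|x|\ge1,\end{cases}\qquad\qquad V_r=\sum_Aw_A\,r^2\psi(p_A/r).$$
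The function $\psi$ is convex, and
$$\tfrac13\min\{|x|^3,|x|\}\le\psi(x)\le\min\{|x|^3,|x|\}.\tag{2}$$

**Lemma 3.1.** *In the Euclidean case, merging $A$ and $B$ lowers $V_1$ by at most $4\,\delta(A,B)\min\{\rho,1/\rho\}$, where $\rho=\max\{|p_A|,|p_B|\}$.*

**Proof.** By convexity, the decrease is at most
$$\frac{w_Aw_B}{w_A+w_B}\,\big\langle\nabla\psi(p_A)-\nabla\psi(p_B),\,p_A-p_B\big\rangle .$$
It suffices to show that $|\nabla\psi(p_A)-\nabla\psi(p_B)|\le4\min\{\rho,1/\rho\}\,|p_A-p_B|$.

The gradient $\nabla\psi(x)=x\min\{|x|,1/|x|\}$ is continuous, and its derivative has norm at most $2\min\{|x|,1/|x|\}$. This settles the case $\rho\le1$ and the case $|p_A-p_B|\le\rho/2$. In the remaining case, use $|\nabla\psi|\le1$. □

**Lemma 3.2.** *There is an absolute constant $C\ge1$ with the following property in the Euclidean case. Consider consecutive merges of the algorithm whose costs lie in $(\tau,2\tau]$. For all $r>0$ and $a\ge1$,*
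$$V_r^{\mathrm{after}}\ge(1-C/a)\,V_r^{\mathrm{before}}-C(5a)^k\tau .$$

**Proof.** The substitution $(w,p)\mapsto(r^2w,p/r)$ preserves costs, so we may take $r=1$. Call the groups present before these merges *initial*.

Consider one merge, with $w_A\le w_B$, and put $\sigma=\sqrt{\tau/w_A}$. The bounds on the cost give $\sigma<|p_A-p_B|\le2\sigma$, and hence $\sigma/2\le\rho\le|p_A|+2\sigma$. By Lemma 3.1, the decrease in $V_1$ is at most $w_Af_\sigma(p_A)$, where
$$f_\sigma(x)=\begin{cases}16\sigma,&\sigma\ge1/a,\\ 8\sigma^2|x|+16\sigma^3,&\sigma<1/a.\end{cases}$$
Since $f_\sigma$ is convex, we can pay for the decrease by charging $w_If_\sigma(p_I)$ to each initial group $I\subseteq A$.

Fix $I$, and put $\sigma_I=\sqrt{\tau/w_I}$ and $s=\min\{\sigma_I,1/a\}$. Each time $I$ is charged, the weight of the group containing it at least doubles. The corresponding values of $\sigma$ are thus at most $\sigma_I$ and shrink by a factor of at least $\sqrt2$ each time. The total charge to $I$ is
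$$O(w_I)\cdot\big(\sigma_I\,\mathbf 1[\sigma_I\ge1/a]+s^2|p_I|+s^3\big).\tag{3}$$

Suppose first that $|p_I|\ge a\sigma_I$. Then $s\le\min\{|p_I|,1\}/a$, and the first term of (3) occurs only if $|p_I|\ge1$. By (2), each of the three terms is at most $3\psi(p_I)/a$. These groups pay $O(V_1^{\mathrm{before}}/a)$ in total.

Suppose next that $|p_I|<a\sigma_I$. Then (3) is $O(\tau/\sigma_I)$ if $\sigma_I\ge1/a$, and $O(a\tau\sigma_I)$ otherwise. So if $2^j\le a\sigma_I<2^{j+1}$ with $j\in\mathbb Z$, the charge is $O(a\tau2^{-|j|})$.

The groups with a given $j$ lie in a ball of radius $2^{j+1}$. They are more than $2^j/a$ apart, because every pair of initial groups costs more than $\tau$. Comparing volumes shows that there are at most $(1+4a)^{k-1}$ of them. Summing over $j$ gives $O((5a)^k\tau)$. □

**Theorem 3.2.** *For the gini index and $\chi^2$, we have $\mathrm{OPT}_m\le2^{O(k)}G_m$ for $2\le m\le n$. The implied constant is absolute.*

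**Proof.** We may assume $m<n$. Let $T$ be the last cost paid in reaching $m$ groups. Lemma 2.1 gives $G_m\ge(m-1)T$.

Merges of cost zero leave $V_r$ unchanged. For each $i\ge0$, the merges with cost in $(2^{-i-1}T,2^{-i}T]$ are consecutive. Apply Lemma 3.2 to them with $a_i=2C\cdot2^{i/(2k)}$. We have
$$\prod_{i\ge0}\Big(1-\frac C{a_i}\Big)\ge\exp\Big(-\sum_{i\ge0}2^{-i/(2k)}\Big)\ge e^{-4k},\qquad\sum_{i\ge0}C(5a_i)^k2^{-i-1}T=2^{O(k)}T.$$
Hence, for every $r$,
$$V_r^{\mathrm{output}}\ge e^{-4k}\,V_r^{\mathrm{input}}-2^{O(k)}T.\tag{4}$$

Fix an optimal grouping. Let $\mathcal R$ be the set of numbers $r=2^j$, $j\in\mathbb Z$, such that some optimal group $A$ has $r\le|p_A|<2r$. Then $|\mathcal R|\le m$. By (2), such a group contributes at least $w_A|p_A|^2/6$ to $V_r$. Splitting groups cannot lower $V_r$, so
$$\sum_{r\in\mathcal R}V_r^{\mathrm{input}}\ge\mathrm{OPT}_m/6 .$$
On the other hand, (2) gives
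$$\sum_{r\in\mathcal R}r^2\psi(x/r)\le|x|^2\sum_{r\in\mathcal R}\min\{|x|/r,\,r/|x|\}\le4|x|^2,$$
so $\sum_{r\in\mathcal R}V_r^{\mathrm{output}}\le4G_m$. Summing (4) over $\mathcal R$ and using $mT\le2G_m$ proves the theorem. □

The proof uses only the Euclidean form of the costs. It therefore applies to Ward's method on any weighted points in $\mathbb R^{k-1}$.

### 3.3 Mutual Information

Here we compare the algorithm directly with $G_n$, which is at least $\mathrm{OPT}_m$.

**Theorem 3.3.** *For mutual information and $2\le m\le n$,*
$$G_m\ge2^{-O(k)}\min\{1,(m/\log N)^2\}\,G_n .$$

**Proof.** Let $\mathrm{KL}$ denote relative entropy, and put $h_A=w_A\mathrm{KL}(p_A\|c)$. When $j$ groups remain, $G_j=\sum_Ah_A$. For every distribution $y$,
$$\delta(A,B)\le w_A\mathrm{KL}(p_A\|y)+w_B\mathrm{KL}(p_B\|y).\tag{5}$$
Taking $y=c$ and the two smallest $h_A$ gives
$$G_{j-1}\ge(1-2/j)\,G_j.\tag{6}$$

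Let $L=\lfloor\log_2N\rfloor+1$ and $j_0=2L\cdot8^k$, and suppose $j>j_0$. At least $J=j/(2L)$ groups have $h_A\le2G_j/j$ and weights in a common range $[w,2w)$. Since $\mathrm{KL}(p\|c)\ge|\sqrt p-\sqrt c|^2$, their points $\sqrt{p_A}\in\mathbb R^k$ lie in a ball of radius $\rho=\sqrt{2G_j/(jw)}$. By comparing volumes, two of these points are within distance $4\rho J^{-1/k}$.

Apply (5) to these two groups with $y=(p_A+p_B)/2$, and bound $\mathrm{KL}$ by the $\chi^2$ divergence. This gives
$$\delta(A,B)\le4w\,|\sqrt{p_A}-\sqrt{p_B}|^2\le\frac2j\Big(\frac{j_0}j\Big)^{2/k}G_j .$$
The coefficients of $G_j$ are at most $1/2$, and their sum over $j>j_0$ is at most $k$. So these merges retain at least a fraction $e^{-2k}$ of the gain. If $m<j_0$, then by (6) the remaining merges retain at least a fraction $m(m-1)/(j_0(j_0-1))$. □

## 4 Worst-Case Databases

### 4.1 Many Classes

In our first construction, each round of merges erases a constant fraction of the variance. Nearly orthogonal directions allow $\Omega(k)$ rounds.

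**Theorem 4.1.** *For each of the three criteria and all sufficiently large $k$, there is a database with $k$ classes on which $\mathrm{OPT}_2\ge2^{\Omega(k)}G_2>0$.*

**Proof.** We begin with the Euclidean case. Fix a unit vector $e\in\mathbb R^{k-1}$. For some $\ell=\Omega(k)$, there are $2^\ell$ unit vectors orthogonal to $e$ whose pairwise inner products have absolute value at most $1/500$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Assign a different one of these vectors, $u(\cdot)$, to each sign sequence of length less than $\ell$. Put $\beta=\sqrt3/2$. For each $(s_0,\dots,s_\ell)\in\{\pm1\}^{\ell+1}$, place a value of unit weight at
$$\frac{s_0}2\,e+\sum_{i=1}^{\ell}s_i\,\beta^{i-1}u(s_{i+1},\dots,s_\ell).$$
A *group of height $j$* is obtained by fixing $s_j,\dots,s_\ell$. Its mean consists of the terms with index at least $j$. Two such groups are *siblings* if they differ only in $s_j$.

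Let $j\ge1$, and measure lengths in units of $\beta^{j-1}$. Siblings have squared distance 4. For any other two groups of height $j$, let $j+h$, with $h\ge1$, be the largest index at which they differ. The difference of their means is a combination of distinct vectors $u(\cdot)$. The squares of its coefficients sum to
$$2\big(1+\beta^2+\dots+\beta^{2(h-1)}\big)+4\beta^{2h}=8-4\beta^{2h}\ge5,$$
and their absolute values sum to at most $2/(1-\beta)<15$. The squared distance is therefore at least $5-225/500>4$. At height 0, in the original units, siblings have distance 1 and all other pairs have distance at least 2.

Thus siblings are strictly cheapest at each height. By Lemma 2.1, this stays true while sibling pairs are being merged. The algorithm completes the heights in order and outputs the split by $s_\ell$, whose gain per unit weight is $(3/4)^{\ell-1}$. The split by $s_0$ has gain $1/4$ per unit weight.

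To obtain a database, shrink this configuration by a factor $\eta$ and center it at the uniform distribution in the simplex. For each criterion, the costs and gains divided by $\eta^2$ tend to a fixed positive multiple of the Euclidean ones as $\eta\to0$. We used finitely many strict inequalities. They persist for small $\eta$, and also after the distributions are replaced by close rational ones. Clearing denominators gives the class counts. □

### 4.2 Three Classes and Mutual Information

If the records of a rare class are moved into a much heavier group, the information lost depends only on the logarithm of the ratio of the weights. The information they carry can therefore be removed in many cheap steps.

We put each of $M$ rare records on its own *track* of increasingly heavy values. The other two classes keep the tracks from merging with one another.

**Theorem 4.2.** *For every sufficiently large $M$, there is a database with three classes and $\ln\ln N=O(M\ln M)$ on which, for mutual information, $\mathrm{OPT}_2\ge(M/20)\,G_2>0$. In particular, the ratio is $\Omega(\log\log N/\log\log\log N)$ for infinitely many $N$.*

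**Proof.** All implied constants below are absolute. Put
$$q=M^2,\qquad\mu=q^{-2M},\qquad\Delta=2\ln(1/\mu)=8M\ln M,\qquad H=\lfloor1/(4\mu\Delta)\rfloor .$$
Then $4\mu\Delta\le1/H\le8\mu\Delta$, and these quantities are $o(1/M)$.

*The database.* There is a value $(b,j)$ for each *block* $0\le b\le H$ and each *track* $1\le j\le M$. Its *level* is
$$e(b,j)=1+\frac jM+\frac bH\in[1,3].$$
It has three parameters:

- $\omega=q^{2(2Mb+M-j)}$;
- $y=(-1)^b\sqrt{\omega\,e(b,j)}$, rounded to a nearest multiple of $\mu$;
- $r=\mu$ if $b=0$, and $r=0$ otherwise.

One more value, the *sink*, has $\omega=q^{2(2M(H+1)+M)}$ and $y=r=0$.

Let $W$ be the sum of all the $\omega$, and let $K=W^4$. A value with parameters $(\omega,y,r)$ has the stamp point
$$\mu^{-1}\big(r,\;K^2\omega+Ky-r,\;K^2\omega-Ky\big).$$
The entries are nonnegative integers, and the parameters add when groups are merged. We have $N=2W^9/\mu$ and $\ln W=O(1/\mu)$, so $\ln\ln N=O(M\ln M)$.

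*The costs.* Multiply all costs and gains by $\mu$. Every group has $\omega\ge1$, $|y|\le2W$, and $r\le1$. Taylor expansion in the second and third classes gives
$$\mu\,w\,\varphi(p)=r\ln(r/\omega)+y^2/\omega+(\text{a linear function of }\omega,y,r)+O(W^3/K).$$
The error term is $O(\mu)$.

For a group, put $z=y/\sqrt\omega$. For groups $A$ and $P$ with $\omega_A\le\omega_P$, put $\lambda=\sqrt{\omega_A/\omega_P}$. Then
$$\delta(A,P)=\frac{(z_A-\lambda z_P)^2}{1+\lambda^2}+R(A,P)+O(\mu).\tag{7}$$
Here $R\ge0$ is the contribution of the convex, homogeneous function $r\ln(r/\omega)$. With $r=r_A+r_P$,
$$R(A,P)=2r_A\ln\frac1\lambda+r\ln(1+\lambda^2)-r_A\ln\frac r{r_A}-r_P\ln\frac r{r_P}.$$
Since $r\le M\mu$, in the case $r_A=\mu$ we obtain
$$\mu\big(2\ln(1/\lambda)-\ln M-1\big)\le R(A,P)\le\mu\big(2\ln(1/\lambda)+M\lambda^2\big).\tag{8}$$

*The invariant.* Call a state *regular* if each track $j$ is in one of two conditions:

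- The whole track has been merged into the sink.
- An initial segment $(0,j),\dots,(b,j)$ forms a group, called a *carrier*, and the later values of the track are single.

In a regular state, each group other than the sink takes its position $(b,j)$ and its level from its last value. Along a track, $\sqrt\omega$ grows by the factor $1/\mu$ at each step. Hence the group's $\omega$ is that of its last value times $1+O(\mu^2)$, and
$$z=(-1)^b\sqrt{e(b,j)}+O(\mu).$$
The sink keeps its original $\omega$ up to a factor $1+O(\mu^2)$, and it has $z=O(\mu)$.

An *advance* merges a carrier at $(b,j)$ with $(b+1,j)$ if $b<H$, and with the sink if $b=H$. By (7) and (8), its cost is at most
$$e(b,j)+\mu\Delta+O(\mu)\quad(b<H),\qquad\qquad e(b,j)+\tfrac32\mu\Delta+O(\mu)\quad(b=H).\tag{9}$$
The initial state is regular, and advances preserve regularity. We claim that, in a regular state, every cheapest merge is an advance.

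Let $e^*$ be the least level of a group. It belongs to a carrier, so a cheapest pair $(A,P)$ satisfies
$$\delta(A,P)\le e^*+\tfrac32\mu\Delta+O(\mu).\tag{10}$$
Let $A$ be the lighter group, at position $(b,j)$, and write $e=e(b,j)$.

Suppose that $P$ is also in block $b$. Then $P$ is on a track $j'<j$, so $e\ge e^*+1/M$ and $\lambda=O(1/q)$. By (7), the cost is at least $e^*+1/M-O(1/M^2)$, contrary to (10). Two cases remain.

(a) $P$ is not the sink and lies in block $b+1$. Then $z_A$ and $z_P$ have opposite signs, and $\lambda$ is small. So (7) gives $\delta(A,P)\ge e+\lambda-O(\mu)$.

(b) $P$ is the sink or lies in a block after $b+1$. Then $\lambda\le\mu$, and (7) gives $\delta(A,P)\ge e+R(A,P)-O(\mu)$.

In either case, (10) implies $e\le e^*+2\mu\Delta$. A group on a track that is not its carrier has level at least $e^*+1/H\ge e^*+4\mu\Delta$. Thus $A$ is a carrier.

If $b=H$, then $P$ is the sink and the merge is an advance. If $b<H$, comparison with the advance of $A$ gives
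$$\delta(A,P)\le e+\mu\Delta+O(\mu).\tag{11}$$
We exclude every partner other than $(b+1,j)$:

- A group at $(b+1,j')$ with $j'<j$ does not exist, since its level would be at most $e-1/M+1/H<e^*$.
- A group at $(b+1,j')$ with $j'>j$ has $\lambda\ge q\mu/2$. Then (a) contradicts (11), because $q/\Delta\to\infty$.
- A group in a later block, or the sink, has $2\ln(1/\lambda)\ge\frac32\Delta$. Then (b) and (8) contradict (11), because $\Delta/\ln M\to\infty$.

This proves the claim.

*The gains.* Every merge is an advance, including the one that would join the last two groups. Hence $G_2\le4$ by (9), and $G_2>0$ by Theorem 3.3.

Now separate block 0 from all other values. This block has $r=M\mu$ and $\omega\le q^{2M}$, and the rest has $r=0$. By (7), the gain of this split is at least
$$M\mu\ln(W/q^{2M})-O(\mu)\ge M\mu(H+1)\Delta-O(\mu)\ge M/5.\qquad\square$$

The ratio is also unbounded for each fixed $k>3$. Multiply all counts by $k-2$, and divide the third class into $k-2$ equal classes within each value. All gains are then multiplied by the same factor.

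## 5 Concluding Remarks

For the gini index and $\chi^2$, greedy merging has a guarantee that depends only on the number of classes, and the dependence is necessarily exponential. For mutual information, a guarantee independent of the database exists exactly when there are two classes. The enumeration algorithm of [10] treats the three criteria alike because it needs only convexity, whereas greedy merging is sensitive to how a criterion values rare classes.

Two quantitative questions remain open. We have not determined the base of the exponential in Theorems 3.2 and 4.1. For mutual information with fixed $k\ge3$, there is a wide gap between Theorems 3.3 and 4.2. The databases of Theorem 4.2 are extremely large, so that theorem rules out a uniform guarantee but does not predict poor behavior at practical sizes.
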